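# Political districting with whole counties: a short proof of the vertex cut inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit a question about contiguous, population-balanced districting plans: When must some county in a given set be split? Shahmizad and Buchanan give a population test for vertex cuts of the county-level graph that are *conflicting*, meaning that their counties occupy different districts whenever all of them are whole. We prove this theorem, under its original hypotheses, by counting the districts that meet one region. The count replaces a case analysis over the types of districts, and it gives the rounded form of the test directly. We also shorten the proofs of their two vicinity theorems.

**Keywords:** Political districting, whole counties, contiguity, valid inequalities, vertex cuts

## 1 Introduction

When do contiguity and population balance force a mapmaker to split a county? Shahmizad and Buchanan [1] face this question when maximizing the number of whole counties in a plan. Their upper bounds come from sets $I$ of counties that cannot all be kept whole. If the binary variable $w_c$ records whether county $c$ is whole, each such set gives a valid inequality

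$$\sum_{c\in I} w_c\le |I|-1.$$

These bounds are meant to be understood by courts and the public, so it helps if their justification is brief.

Three theorems in [1] supply such sets. We regard the *vertex cut inequalities* [1, Theorem 5] as the main one: it has the most involved proof, and the articulation inequalities are derived from it. The other two give the *vicinity* and *generalized vicinity inequalities* [1, Theorems 2 and 3].

**Our contributions.** We prove the vertex cut theorem at full strength, for every conflicting vertex cut (Theorem 3). The original proof divides the districts into five classes, bounds the population that a district of each class takes from one side of the cut, and sums these bounds. Our proof uses one count and one appeal to contiguity. It never considers how a district's population is distributed. It also shows that some conflicts need not be checked when applying the test (Proposition 4).

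For completeness, we prove both vicinity theorems with a single short argument (Theorem 1). No result of [1] is assumed. We do not revisit its complexity result, algorithms, or experiments.

**Outline.** Section 2 fixes notation and reviews earlier work. Section 3 explains the idea. Section 4 gives the proofs, each of which can be read on its own. Section 5 concludes.

## 2 Background

### 2.1 Terminology and Notation

We follow the notation of [1]. A state is a finite graph $G=(V,E)$ with nonnegative vertex populations. Its vertices are partitioned into counties, and $C$ is the set of counties. County $c$ has population $p_c$, and $p(\cdot)$ denotes the total population of a set of vertices or counties.

Fix a number of districts $k$ and bounds $0\le L\le U$, with $L>0$ in statements that divide by it. A *plan* is a partition of $V$ into $k$ districts, where each district $D$ induces a connected subgraph and satisfies $L\le p(D)\le U$.

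A district *meets* a county, or a set of counties, if it has a vertex there. It *lies within* a set of counties if all its vertices are there. A county is *whole* if just one district meets it, and *split* otherwise. A *whole-county district* is a district that is a union of counties.

The *county-level graph* $G_C$ has vertex set $C$, and two distinct counties are adjacent when an edge of $G$ joins them. The neighborhood of $c$ in $G_C$ is $N(c)$. Each edge of $G$ stays in one county or joins adjacent counties. Therefore,

$$\text{the counties met by a district induce a connected subgraph of } G_C. \tag{1}$$

This is the only consequence of contiguity that we use.

### 2.2 Literature Review

The statements of Theorem 1, Proposition 2, Theorem 3, and Corollary 1 below are due to Shahmizad and Buchanan [1]. Theirs are the only earlier proofs that we know. Our vicinity proof retains their idea of stopping a path at its first offending vertex. Population-weighted distances were used earlier in districting models by Validi et al. [2].

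The ingredients of our count are classical. If $t$ districts exactly partition a region $T$, then $\lceil p(T)/U\rceil\le t\le\lfloor p(T)/L\rfloor$. Carter et al. [3, Appendix A.2] use these bounds for county clusters. Bounding the number of parts that merely *meet* a set is the idea behind the capacity constraints of vehicle routing, as in Laporte et al. [4]. Charging at most one part to each vertex of a separator is familiar from the easy direction of Tutte's perfect matching theorem [5]. What we add is a choice of region for which these observations prove the vertex cut theorem.

## 3 Overall Approach

Suppose that $t$ districts meet a region $T$. They cover it, so $p(T)\le Ut$. Now suppose that a district can leave $T$ only through a set $R\subseteq T$ of whole counties. At most $|R|$ districts meet $R$, and the rest of the $t$ districts lie within $T\setminus R$. Hence $L(t-|R|)\le p(T\setminus R)$.

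The vertex cut theorem consists of these two inequalities when $T$ is one side of the cut *together with the cut counties that border it*. Including those counties in the region is what removes the need to track each district's share of that side.

## 4 Valid Inequalities

### 4.1 Vicinity Inequalities

Let $H_C$ be the directed graph that has arcs $(u,v)$ and $(v,u)$, of lengths $p_u$ and $p_v$ respectively, for each edge $\{u,v\}$ of $G_C$. The length of a path is thus the population of all its counties but the last.

**Definition 1** (vicinity [1]) For $c\in C$, let $\operatorname{vicinity}(c):=\{v\in C\mid \operatorname{dist}_{H_C}(c,v)\le U\}$.

The next statement is [1, Theorem 3], and its case $|A|=1$ is [1, Theorem 2].

**Theorem 1** (generalized vicinity inequalities) *Let $A\subseteq C$, and suppose that no plan places every county of $A$ in a whole-county district. Then every plan splits a county of $\bigcup_{c\in A}\operatorname{vicinity}(c)$.*

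*Proof* Given a plan, pick $c\in A$ that is not contained in a whole-county district, and let $D$ be a district meeting $c$. Then $D$ meets a split county. By (1), there is a path from $c$ to a split county that uses only counties met by $D$. Stop it at its first split county $v$, allowing $v=c$. The counties before $v$ are whole, so they are contained in $D$. Thus $\operatorname{dist}_{H_C}(c,v)\le p(D)\le U$. □

### 4.2 Articulation Inequalities

The count from Section 3 is easiest to see when the cut is a single county [1, Proposition 4].

**Proposition 2** (articulation inequalities) *Let $c\in C$, and let $S$ be the vertex set of a component of $G_C-c$. Every plan splits $c$ if*

$$\left\lfloor\frac{p(S)}{L}\right\rfloor<\left\lceil\frac{p(S)+p_c}{U}\right\rceil-1.$$

*Proof* At least $\lceil (p(S)+p_c)/U\rceil$ districts meet $S\cup\{c\}$. If $c$ is whole, then all but one of them avoid $c$, and so lie within $S$ by (1). But at most $\lfloor p(S)/L\rfloor$ districts fit within $S$. □

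### 4.3 Vertex Cut Inequalities

We now turn to the main theorem [1, Theorem 5].

**Definition 2** (conflicting [1]) A set $C'\subseteq C$ is *conflicting* if every plan that keeps all counties of $C'$ whole assigns them to pairwise different districts.

**Theorem 3** (vertex cut inequalities) *Consider a conflicting vertex cut $C'$ of $G_C$ and the vertex set $S$ of a component of $G_C-C'$. Put*

$$B:=\{c\in C'\mid N(c)\cap S\ne\emptyset\},\qquad B':=\{c\in B\mid N(c)\subseteq S\cup C'\}.$$

*Every plan splits a county of $C'$, unless some integer $q\ge0$ satisfies*

$$L(q+|B'|)-p(B')\;\le\; p(S)\;\le\; U(q+|B|)-p(B). \tag{2}$$

*Proof* Take a plan that keeps the counties of $C'$ whole, and let $t$ be the number of districts meeting $T:=S\cup B$. These districts cover $T$, and the counties of $B$ are in different ones, so

$$p(S)+p(B)\le Ut\qquad\text{and}\qquad t\ge|B|. \tag{3}$$

From these $t$ districts, discard the $|B|-|B'|$ that contain a county of $B\setminus B'$. The rest lie within $S\cup B'$. Otherwise, by (1), one of them would meet adjacent counties $u\in S\cup B'$ and $v\notin T$. All neighbors of counties in $S$ belong to $T$, so $u\in B'$, and hence $v\in C'$. This puts two counties of $C'$ in one district, which is impossible. Since districts are disjoint, we obtain

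$$L(t-|B|+|B'|)\le p(S)+p(B'). \tag{4}$$

By (3) and (4), the integer $q:=t-|B|$ is nonnegative and satisfies (2). □

The rounded test used in computations [1, Corollary 1] can be read off from the same count.

**Corollary 1** *In the setting of Theorem 3, every plan splits a county of $C'$ if*

$$\left\lfloor\frac{p(S)+p(B')}{L}\right\rfloor-|B'|<\max\left\{0,\ \left\lceil\frac{p(S)+p(B)}{U}\right\rceil-|B|\right\}.$$

*Proof* In a plan that keeps the counties of $C'$ whole, the integer $t-|B|$ is at most the left side by (4), and at least the right side by (3). □

**Remark 1** Our $q$ turns out to be the same integer as in [1], where it is defined as the number of districts lying within $S$. Starting from that definition, one must account for every other district that could enter $S$. Each half of (2) then needs its own separation argument, one with $B$ and one with $C'\setminus B'$. Starting from $t$, the upper bound needs no contiguity, and we never have to show that the two definitions agree.

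The proof of (4) uses conflicts only to stop districts from leaving $T$ and to count the discarded districts exactly. An upper bound on that count is enough, which gives a test for arbitrary regions.

**Proposition 4** *Let $R\subseteq T\subseteq C$. Let $F$ be the set of edges of $G_C$ between $T\setminus R$ and $C\setminus T$, and let $I$ consist of $R$ and the endpoints of these edges. Suppose that $p_u+p_v>U$ for every $\{u,v\}\in F$. Every plan splits a county of $I$ if*

$$\left\lceil\frac{p(T)}{U}\right\rceil>|R|+\left\lfloor\frac{p(T\setminus R)}{L}\right\rfloor.$$

*Proof* Suppose that a plan keeps the counties of $I$ whole. Then no district meets both endpoints of an edge of $F$. By (1), each district meeting $T$ either meets $R$ or lies within $T\setminus R$. There are at most $|R|$ of the first kind and at most $\lfloor p(T\setminus R)/L\rfloor$ of the second. But covering $T$ takes at least $\lceil p(T)/U\rceil$ districts. □

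**Example 1** We use the New Jersey data from [1, Example 5], where $L=770{,}213$ and $U=777{,}953$. The cut consists of Camden, Gloucester, and Atlantic, and the counties $S$ south of it have population $307{,}599$. Before applying the vertex cut test, the authors of [1] show that Gloucester and Atlantic conflict. They do so by merging the two counties and invoking an articulation inequality.

Proposition 4 avoids this step. Take $T=S\cup\{\text{Gloucester},\text{Atlantic}\}$ and $R=\{\text{Atlantic}\}$, so that $p(T)=885{,}800$ and $p(T\setminus R)=610{,}269$. The only edge of $F$ joins Gloucester and Camden, whose combined population exceeds $U$. Since

$$\left\lceil\frac{885{,}800}{777{,}953}\right\rceil=2>1=1+\left\lfloor\frac{610{,}269}{770{,}213}\right\rfloor,$$

every plan splits one of the three cut counties. ■

## 5 Conclusion

For a conflicting vertex cut, the inequalities of Shahmizad and Buchanan follow from counting the districts that meet one side of the cut or its bordering counties. There must be enough of these districts to cover that region, and those that cannot leave it must fit inside. Comparing the two bounds proves the theorem, and rounding them gives the test used in practice.
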